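# Limits of Operator Shifting for Elliptic Systems with Count Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Etter and Ying proved that shifting the inverse of an unbiased positive definite random matrix towards the origin reduces its error, provided the shift is tuned using the true matrix. We ask whether some correction computed from the data improves on the naive inverse for every true matrix, as in the theorem of James and Stein. We show that it may not, even when the noise model is known. Our systems are $\gamma I+L$, where $\gamma>0$ is known and $L$ is the Laplacian of a simple graph whose unrestricted positive edge weights are observed through independent counts. For Poisson counts, no estimator dominates the naive inverse in the energy norm, on any graph. For negative binomial counts, this holds in both the energy and the Frobenius norm. For Poisson counts in the Frobenius norm we find the exact threshold. On a connected graph, the naive inverse is admissible if and only if the graph has at most four vertices, or five vertices and at most one cycle. Beyond the threshold it is dominated by a shift away from the origin, and by no shift towards the origin.

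**Key words.** Operator shifting, admissibility, Stein phenomenon, graph Laplacians, elliptic systems.

**AMS subject classifications.** 62C15, 65F99, 05C50.

## 1. Introduction

Many computations end in a linear system $Au=b$ whose symmetric positive definite matrix has to be assembled from noisy measurements. The system that is actually solved is then $\hat A\hat u=b$, where $\hat A$ is a random approximation of $A$. If the right-hand side has second moment matrix $R$ and solutions are compared in the norm defined by a matrix $B$, the average error of an approximate inverse $T$ is

$$
\mathbb E\,\|T-A^{-1}\|_{B,R}^2,\qquad \|X\|_{B,R}^2=\operatorname{tr}(RX^TBX). \tag{1.1}
$$

The choice $B=R=I$ gives the Frobenius norm, and $B=A$ gives the energy norm.

Etter and Ying [8] showed that if $\hat A$ is unbiased, positive definite and has a finite inverse second moment, then in both norms the best estimator of the form $(1-\beta)\hat A^{-1}$ has $\beta^*\in[0,1]$. They also bounded the resulting reduction in error from below. They call the method *operator shifting* and present it as an analogue of the James–Stein estimator [11].

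The James–Stein estimator, however, is computed from the data and is better for *every* value of the unknown parameter. The factor $\beta^*$ depends on $A$. The algorithms in [8] replace it by a bootstrap estimate, which does well in experiments but is not covered by the error bounds. We therefore ask whether those bounds can be strengthened to a domination theorem. Is there an estimator that is never worse than $\hat A^{-1}$ and is sometimes better? When there is none, $\hat A^{-1}$ is called *admissible*.

We settle this question for the steady-state heat operator $\gamma I+L$ of [8, Section 12.3] when the edge weights are observed through independent counts and may take any positive values. Let the graph be simple, with $m$ edges, and let $r$ be the rank of its Laplacian. Throughout, $B$ and $R$ are positive definite.

1. **No improvement in any dimension.** For Poisson counts, $\hat A^{-1}$ is admissible in the energy norm on every graph. For negative binomial counts, it is admissible on every graph in the energy norm and in every norm (1.1) with fixed $B$ (Theorem 6.1).
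2. **An exact threshold.** For Poisson counts and fixed $B$, the naive inverse is admissible if and only if $r\le3$, or $r=4$ and $m\le5$ (Theorem 7.1). It is therefore admissible on a pentagon, and inadmissible once a chord is added.
3. **The direction is reversed.** In the Frobenius norm, the dominating estimator that we construct beyond the threshold adds a positive semidefinite matrix to $\hat A^{-1}$. No estimator that subtracts one can dominate (Proposition 4.1).

The first result shows that no domination theorem holds under the assumptions of [8], whatever the shift operator, bootstrap scheme or truncation. It does not say that the naive inverse is accurate, and it does not conflict with the experiments in [8]. It says that a gain for one set of weights must be paid for at another.

The paper proceeds as follows. Section 3 describes the model, and Section 4 treats shifts towards the origin. Section 5 derives an inequality that every competing estimator must satisfy. We use it in Section 6 to prove admissibility in all dimensions, and in Section 7 to prove admissibility up to the threshold. Section 8 constructs the dominating shift beyond the threshold.

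## 2. Related Work

The closest work is [8] and its sequels. Etter and Ying [9] extend operator shifting to nonsymmetric matrices, where $\beta^*$ can be negative and the bootstrap can estimate it badly. Tang, Ying and Zhu [17] study transition matrices estimated from multinomial counts. Ma and Ying [14] prove that bootstrap corrections reduce the error for scalar functions of a sample mean, under conditions on derivatives and moments, once the sample is large enough for the given distribution. Our question differs in that one estimator must work for all parameter values at a fixed noise level.

Admissibility for count data is a classical subject when the target is the vector of means. The usual estimator of $m$ Poisson means is admissible under squared error exactly when $m\le2$ [15]. Under normalized squared error it is already inadmissible for $m=2$ [6]. Hwang [10] treats other weighted losses and the negative binomial family. For gamma scale parameters, Berger [1] showed that both the critical dimension and the direction of the correction depend on the loss. These results concern losses that are sums over coordinates. A matrix inverse couples all the coordinates, and our threshold depends on the cycles of the graph as well as its size.

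We use several ideas from this literature. The admissibility proofs are instances of Blyth's method [2], and the integration by parts in Section 6 is that of Brown and Hwang [5]. The reduction to a face of the parameter space follows the stepwise Bayes approach of Brown and Farrell [4]. The relation between admissibility and recurrence, due to Brown [3] and developed for Poisson means by Johnstone [12, 13], guided our search for the threshold, although we use no theorem from those papers.

Finally, Dereziński and Mahoney [7] observed that weighting by the determinant removes the inversion bias of a sum of independent rank-one terms. We apply their identity to a posterior distribution rather than to the noise. This is what makes the Frobenius norm tractable.

To our knowledge, the admissibility of the naive inverse had not been determined for any of the graph models considered here.

## 3. Basic Assumptions and Notation

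We work with the following model.

1. *Rank-One Structure*: A number $\gamma>0$ and nonzero vectors $b_1,\dots,b_m\in\mathbb R^n$ are known, and $r$ is the dimension of their span. We set
$$
L(w)=\sum_{i=1}^m w_ib_ib_i^T,\quad A(w)=\gamma I+L(w),\quad G(w)=A(w)^{-1},\quad D(w)=\det A(w).
$$
In the *graph case*, the $b_i$ are the signed incidence vectors of the edges of a simple graph on $n$ vertices. Then $r$ is $n$ minus the number of connected components.

2. *Unrestricted Weights*: The true matrix is $A=A(w)$ for an unknown $w\in(0,\infty)^m$.

3. *Count Noise*: We observe independent counts $N_i$ with means $w_i$ and form $\hat A=A(N)$. Either all counts are Poisson, or all are negative binomial with a known shape $\kappa>0$. The mass functions are, respectively,
$$
p_w(x)=e^{-w}\frac{w^x}{x!},\qquad
p_w(x)=\frac{\Gamma(x+\kappa)}{x!\,\Gamma(\kappa)}\frac{w^x\kappa^\kappa}{(\kappa+w)^{x+\kappa}} .
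$$
For vectors we write $p_w(x)=\prod_ip_{w_i}(x_i)$.

A negative binomial count is a Poisson count whose rate has been multiplied by gamma noise. A common sampling rate other than one only rescales $\gamma$. Since $\mathbb E\hat A=A$ and $\hat A\succeq\gamma I$, all assumptions of [8, Section 3] hold. The family of noise distributions is known, as the bootstrap of [8, Section 7] requires.

Fix $R\succ0$. We write $\|\cdot\|_w$ for the norm (1.1) in use and $\langle\cdot,\cdot\rangle_w$ for its inner product. It is either the *energy norm*, with $B=A(w)$, or a *fixed norm*, with $B\succ0$ independent of $w$. An *estimator* is any map $T:\mathbb Z_{\ge0}^m\to\mathbb R^{n\times n}$, and its error is
$$
\mathcal E_w(T)=\mathbb E_w\|T(N)-G(w)\|_w^2 .
$$
The naive inverse is the estimator $G$. We say that $T$ *dominates* it if $\mathcal E_w(T)\le\mathcal E_w(G)$ for all $w$, with strict inequality for some $w$. Monte Carlo methods need no separate treatment: by Jensen's inequality, averaging out their internal randomness does not increase the error.

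We put $\mathbb N=\{1,2,\dots\}$ and $|x|=\sum_i|x_i|$. The letters $c,C$ denote positive constants that depend only on $\gamma$, the $b_i$, $\kappa$, $R$ and a fixed $B$. The following standard facts are proved in the appendix.

**Lemma 3.1.** *The functions $D(w)$ and $D(w)G(w)$ are affine in each $w_i$ separately, and $D(w)=\sum_{|S|\le r}c_S\prod_{i\in S}w_i$ with $c_S\ge0$. For all $w,x,y\in[0,\infty)^m$,*
$$
\|G(w)b_i\|_2\le\frac{C}{1+w_i},\qquad
\|G(x)-G(y)\|_F\le C\sum_i\Big|\frac1{1+x_i}-\frac1{1+y_i}\Big| . \tag{3.1}
$$

## 4. Warm-up: Shifts Towards the Origin

We begin with the kind of correction used in [8]. Call an estimator $T=G+\Delta$ *inward* if
$$
\langle\Delta(x),G(0)-G(x)\rangle_0\le0\qquad\text{for all }x .
$$
Note that $G(0)=\gamma^{-1}I\succeq G(x)$. Hence $(1-\beta(N))\hat A^{-1}$ with $\beta\ge0$ is inward in both the energy and the Frobenius norm. In the Frobenius norm, so is every estimator with $\Delta\preceq0$.

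**Proposition 4.1.** *Under the assumptions of Section 3, let $T\ne G$ be inward and let $v\in(0,\infty)^m$. Then $\mathcal E_{\varepsilon v}(T)>\mathcal E_{\varepsilon v}(G)$ for all sufficiently small $\varepsilon>0$.*

*Proof.* Let $d$ be the least value of $|x|$ for which $\Delta(x)\neq0$, and put $w=\varepsilon v$. The naive loss is bounded as $\varepsilon\to0$, and $\mathbb P_w(|N|>d)=O(\varepsilon^{d+1})$. So the observations with $|x|>d$ contribute at least $-O(\varepsilon^{d+1})$ to $\mathcal E_w(T)-\mathcal E_w(G)$.

Each of the finitely many $x$ with $|x|=d$ has probability asymptotic to a positive multiple of $\varepsilon^d$. Its difference of losses tends to
$$
\|\Delta(x)\|_0^2-2\langle\Delta(x),G(0)-G(x)\rangle_0\ \ge\ \|\Delta(x)\|_0^2 ,
$$
which is positive for at least one such $x$. ∎

### 4.1. Discussion

The oracle shift can be very effective in this same model. Take the energy norm with $R=I$, fix $w$, and let $\gamma\to0$. The event $N=0$ alone gives the naive inverse an error of at least $p_w(0)(\gamma^{-2}\operatorname{tr}L(w)-n/\gamma)$. The choice $\beta=1$ has error $\operatorname{tr}G(w)\le n/\gamma$. So $\beta^*$ removes a fraction $1-O(\gamma)$ of the error.

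A similar obstruction applies to the Bernoulli sparsifier of [8, Section 12.3], if zero weights are allowed. There each edge is kept with probability $p$ and given weight $w_i/p$. Suppose that a shift rule $\beta\ge0$ is not identically zero. Choose an observation $x$ of minimal support with $\beta(x)>0$, and take $w=px$. Every other possible observation has smaller support, so it is not shifted. The matrices $G(x)$, $G(w)$ and $A(w)$ commute, and $G(x)\preceq G(w)$. The shift at $x$ therefore strictly increases both the energy error and the Frobenius error.

These arguments rely on the sign of the correction. The rest of the paper allows arbitrary estimators.

## 5. Averaging over the Weights

Call $\Delta:\mathbb Z_{\ge0}^m\to\mathbb R^{n\times n}$ a *candidate* if it vanishes outside $\mathbb N^m$ and $\mathcal E_w(G+\Delta)\le\mathcal E_w(G)$ for all $w$. The next lemma, proved in the appendix, shows that it is enough to rule out candidates.

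**Lemma 5.1.** *If the naive inverse is inadmissible, then the model formed from some nonempty subfamily of $b_1,\dots,b_m$ has a nonzero candidate.*

We test a candidate by integrating its error against a product measure. Let $\pi$ be a nonzero measure on $(0,\infty)$ with $\int w\,\pi(dw)<\infty$. For $x\in\mathbb N$ define the marginal mass and posterior mean
$$
M(x)=\int p_w(x)\,\pi(dw),\qquad y(x)=\frac1{M(x)}\int w\,p_w(x)\,\pi(dw).
$$
A count with mean $w$ is nonzero with probability at most $\min(1,w)$. Hence
$$
\sum_{x\ge1}M(x)(1+y(x))\le2\int w\,\pi(dw)<\infty. \tag{5.1}
$$
For $x\in\mathbb N^m$, put $M(x)=\prod_iM(x_i)$ and $y=(y(x_1),\dots,y(x_m))$.

Set $\rho(w)=1$ for the energy norm and $\rho(w)=D(w)$ for a fixed norm. In both cases
$$
c\|X\|_F^2\le\rho(w)\|X\|_w^2\le C\|X\|_F^2\prod_i(1+w_i). \tag{5.2}
$$

**Lemma 5.2.** *Every candidate satisfies*
$$
\sum_{x\in\mathbb N^m}M(x)\rho(y)\|\Delta(x)\|_y^2\le2\sum_{x\in\mathbb N^m}M(x)\rho(y)\|\Delta(x)\|_y\,\|G(x)-G(y)\|_y , \tag{5.3}
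$$
*and both sides are finite.*

*Proof.* Since $\Delta$ vanishes outside $\mathbb N^m$, we have for every $w$
$$
\sum_{x\in\mathbb N^m}p_w(x)\|\Delta(x)+G(x)-G(w)\|_w^2\le\sum_{x\in\mathbb N^m}p_w(x)\|G(x)-G(w)\|_w^2 .
$$
Multiply by $\rho(w)$ and integrate against $\pi^{\otimes m}$. The right side is finite by (5.1), (5.2) and the boundedness of $G$. So $\Delta$ is square integrable too, and we may expand the square to get
$$
\sum_{x\in\mathbb N^m}\int\rho(w)\Big(\|\Delta(x)\|_w^2+2\langle\Delta(x),G(x)-G(w)\rangle_w\Big)p_w(x)\,\pi^{\otimes m}(dw)\le0 .
$$
After multiplication by $\rho(w)$, each term in the parentheses is affine in every $w_i$ separately. For the energy norm this holds because $A(w)G(w)=I$. For a fixed norm it follows from Lemma 3.1, and this is the determinantal identity of [7].

Under the probability measure $p_w(x)\pi^{\otimes m}(dw)/M(x)$, the coordinates of $w$ are independent and $w$ has mean $y$. The integral of each term is therefore $M(x)$ times its value at $w=y$. The Cauchy–Schwarz inequality gives (5.3) and the finiteness of its right side. ∎

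A second application of Cauchy–Schwarz bounds the left side of (5.3) by $4\mathcal J(\pi)$, where
$$
\mathcal J(\pi)=\sum_{x\in\mathbb N^m}M(x)\rho(y)\|G(x)-G(y)\|_y^2 . \tag{5.4}
$$
By (5.2), every candidate must vanish if $\mathcal J(\pi)\to0$ along a sequence of measures for which each $M(x)$ stays bounded away from zero.

## 6. Admissibility in Every Dimension

**Theorem 6.1.** *Under the assumptions of Section 3, for any $n$, $m$ and $b_1,\dots,b_m$, the naive inverse is admissible in each of the following cases:*

*(a) the counts are Poisson and the norm is the energy norm;*

*(b) the counts are negative binomial and the norm is the energy norm or any fixed norm.*

*Proof.* Both cases are preserved on passing to a subfamily. By Lemma 5.1, it suffices to find measures as described after (5.4).

*(a)* Take $\pi(dw)=e^{-tw}dw/w$ with $t>0$, and put $\theta=1/(1+t)$. In one coordinate, $M(x)=\theta^x/x$ and $y(x)=\theta x$.

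For a vector $x$, the matrices $G(x)$, $G(\theta x)$ and $A(\theta x)$ commute. On an eigenvector of $L(x)$ with eigenvalue $\lambda$, the matrix $(G(x)-G(y))A(y)(G(x)-G(y))$ has eigenvalue
$$
\frac{(1-\theta)^2\lambda^2}{(\gamma+\lambda)^2(\gamma+\theta\lambda)}\le\frac{t^2}{\gamma}.
$$
Therefore
$$
\mathcal J(\pi)\le\frac{t^2\operatorname{tr}R}{\gamma}\,\log^m(1+1/t).
$$
This tends to zero as $t\downarrow0$, while each $M(x)$ increases.

*(b)* Let $V(w)=w+w^2/\kappa$, so that $V(w)\,\partial_wp_w(x)=(x-w)p_w(x)$. For $W\ge1$, put $\chi(w)=(1-w/W)_+$ and $\pi(dw)=\chi(w)^2dw/V(w)$.

We first work in one coordinate. For $x\ge1$ we have $p_0(x)=0$, so integration by parts gives
$$
M(x)(y-x)=-\int_0^W\chi^2\,\partial_wp_w(x)\,dw=-\frac2W\int_0^W\chi\,p_w(x)\,dw .
$$
By Cauchy–Schwarz,
$$
M(x)^2(y-x)^2\le\frac4{W^2}\,M(x)(1+y)\int_0^W\frac{V(w)}{1+w}\,p_w(x)\,dw .
$$
Put $\delta=\min(\kappa,1/2)$. The probability generating function of the count gives
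$$
\mathbb E_w\frac1{(1+N)^2}\le\mathbb E_w\frac1{1+N}=\int_0^1(1+wz/\kappa)^{-\kappa}dz\le Cw^{-\delta}.
$$
Since $V(w)/(1+w)\le Cw$, the last two displays imply
$$
\sum_{x\ge1}M(x)(1+y)\Big(\frac1{1+x}-\frac1{1+y}\Big)^2
=\sum_{x\ge1}\frac{M(x)(y-x)^2}{(1+y)(1+x)^2}\le CW^{-\delta}. \tag{6.1}
$$
Also, by (5.1),
$$
\sum_{x\ge1}M(x)(1+y)\le2\kappa\log(1+W/\kappa). \tag{6.2}
$$

Now insert (5.2) and (3.1) into (5.4). The result is at most a constant times a sum of $m$ products. Each product has one factor (6.1) and $m-1$ factors (6.2). Hence
$$
\mathcal J(\pi)\le CW^{-\delta}\log^{m-1}(1+W/\kappa).
$$
This tends to zero as $W\to\infty$, while each $M(x)$ increases. ∎

Since the vectors are arbitrary, the theorem also covers heat problems with Dirichlet vertices and ridge-regularized sums of rank-one Hessians. Edge-dependent sampling rates can be absorbed into the lengths of the $b_i$.

## 7. The Threshold for Poisson Counts in a Fixed Norm

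One combination of noise and norm remains. Here the answer depends on the graph.

**Theorem 7.1.** *Under the assumptions of Section 3, let the counts be Poisson and the norm be fixed. Consider the condition*
$$
r\le3,\qquad\text{or}\qquad r=4\ \text{ and }\ m\le5. \tag{7.1}
$$

*(a) If (7.1) holds, the naive inverse is admissible.*

*(b) In the graph case, if (7.1) fails, there are $\varepsilon>0$ and matrices $K(x)\succeq0$ such that*
$$
T(N)=\hat A^{-1}+\varepsilon\,B^{-1}\hat A\,K(N)\,\hat A\,R^{-1} \tag{7.2}
$$
*satisfies $\mathcal E_w(T)<\mathcal E_w(G)$ for every $w\in(0,\infty)^m$.*

The threshold comes from two competing rates. When the weights are cut off at scale $1/s$, the squared discrepancy $\|G(x)-G(y)\|^2$ can be made $O(s^4)$. The total mass in (5.4), which now includes the determinant, is of order $s^{-r}\log^{m-r}(1/s)$. The powers balance at $r=4$, and the proof below can absorb one logarithm. We prove part (a) here and part (b) in Section 8.

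*Proof of Theorem 7.1(a).* Condition (7.1) passes to subfamilies, so by Lemma 5.1 it suffices to show that every candidate $\Delta$ vanishes. We drop the subscript on the norm.

*Step 1: a cutoff that is flat at the origin.* For $0<s\le1/2$, put $t=s/(1-s)$ and
$$
\pi(dw)=(1+tw)e^{-tw}\,dw/w .
$$
In one coordinate, $M(x)=U_s(x)/x$, where $U_s(x)=(1-s)^x(1+sx)$. The identity $wp_w(x)=(x+1)p_w(x+1)$ gives
$$
y(x)=x\,\frac{U_s(x+1)}{U_s(x)}=x-\frac{s^2x(1+x)}{1+sx}.
$$
Thus $x/2\le y\le x$ and $|(1+y)^{-1}-(1+x)^{-1}|\le2s^2$. For vectors, Lemma 3.1 now gives
$$
\|G(x)-G(y)\|\le Cs^2,\qquad 2^{-r}D(x)\le D(y)\le D(x).
$$
Write $U_s(x)=\prod_iU_s(x_i)$ and $\nu(x)=D(x)/\prod_ix_i$. With sums taken over $x\in\mathbb N^m$, Lemma 5.2 yields
$$
\sum\nu\,U_s\|\Delta\|^2\le Cs^2\sum\nu\,U_s\|\Delta\|, \tag{7.3}
$$
where the left side is finite. We also record the elementary bounds
$$
e^{-2s|x|}\le U_s(x)\le Ce^{-s|x|/2}. \tag{7.4}
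$$

*Step 2: growth of $\nu$.* For every integer $d\ge0$, Lemma 3.1 gives
$$
\sum_{|x|\le2^d}\nu(x)\le\sum_{|S|\le r}c_S\,2^{d|S|}(1+d)^{m-|S|}\le C(1+d)2^{4d}. \tag{7.5}
$$
The last inequality is where (7.1) is used. Summing over dyadic shells, we obtain for $0<s\le1/2$ and $0<\alpha<1$
$$
\sum\nu\,U_s\le Cs^{-4}\log(1/s),\qquad
\sum\nu\,|x|^{-4-\alpha}\le C\sum_{d\ge0}(1+d)2^{-\alpha d}\le\frac C{\alpha^2}. \tag{7.6}
$$
By Cauchy–Schwarz and the first bound, the left side of (7.3) is at most $C\log(1/s)$.

*Step 3: averaging over the cutoff.* Integrate (7.3) against $\alpha s^{\alpha-1}ds$ on $(0,1/2)$. The left side remains finite by Step 2. From (7.4), uniformly in $0<\alpha<1$,
$$
\alpha\int_0^{1/2}s^{\alpha-1}U_s(x)\,ds\ge c|x|^{-\alpha},\qquad
\alpha\int_0^{1/2}s^{\alpha+1}U_s(x)\,ds\le C\alpha|x|^{-2-\alpha}.
$$
For the first of these, restrict the integral to $s\le1/(2|x|)$. Consequently
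$$
\sum\nu\,|x|^{-\alpha}\|\Delta\|^2\le C\alpha\sum\nu\,|x|^{-2-\alpha}\|\Delta\|, \tag{7.7}
$$
again with a finite left side.

Cauchy–Schwarz and the second bound in (7.6) show that the left side of (7.7) is at most $C$. Letting $\alpha\downarrow0$ gives $\sum\nu\|\Delta\|^2<\infty$.

We now use (7.7) a second time, splitting its right side at $|x|=X$. The part with $|x|\le X$ is a finite sum and tends to zero with $\alpha$. We bound the rest by Cauchy–Schwarz and (7.6). In the limit $\alpha\downarrow0$,
$$
\sum\nu\|\Delta\|^2\le C\Big(\sum_{|x|>X}\nu\|\Delta\|^2\Big)^{1/2}.
$$
The right side tends to zero as $X\to\infty$, so $\Delta=0$. ∎

## 8. Shifting Away from the Origin

We now prove Theorem 7.1(b). Throughout this section we are in the graph case with Poisson counts, and $G$ stands for $G(w)$ inside matrix expressions.

Put $Z=\hat A-A=L(N-w)$. For a matrix-valued function $K$ of the counts, define
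$$
\Lambda_w(K)=\mathbb E_w\operatorname{tr}\big[K(N)(Z+ZGZ)\big].
$$
We have the exact identity $\hat A(G-\hat A^{-1})\hat A=Z+ZGZ$. Expanding the error of (7.2), for bounded symmetric $K$, therefore gives
$$
\mathcal E_w(G)-\mathcal E_w(T)\ge2\varepsilon\Lambda_w(K)-C\varepsilon^2\,\mathbb E_w\big[(1+|N|)^4\|K(N)\|_F^2\big]. \tag{8.1}
$$
We must make the first term control the second for all $w$, including weights of very different sizes. We build $K$ from functions for which $\Lambda_w$ can be computed exactly.

### 8.1. Building Blocks

Let $P$ be the orthogonal projection onto the span of the $b_i$. The leverage scores $\tau_i=w_i\,b_i^TGb_i$ satisfy
$$
0\le\tau_i\le1,\qquad\sum_i\tau_i=\operatorname{tr}(L(w)G)=r-\gamma\operatorname{tr}(PG). \tag{8.2}
$$
Let $\lambda$ be the smallest positive eigenvalue of $L(1,\dots,1)$. Fix an integer $j_0\ge1$ with $j_0^2\lambda^2\ge4\gamma$.

For an integer vector $j$ with $j_0\le j_i\le j_0+2$, and for $t\in[0,1/2]^m$, define
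$$
f_{j,t}(x)=\prod_ix_i(x_i-1)\cdots(x_i-j_i+1)\,(1-t_i)^{x_i-j_i},\qquad
F_{j,t}(w)=\prod_iw_i^{j_i}e^{-t_iw_i}.
$$
On $\mathbb Z_{\ge0}^m$ we have $0\le f_{j,t}\le2^{|j|}F_{j,t}$.

**Lemma 8.1.** *Let $Q$ be a symmetric matrix with $\frac14I\preceq Q\preceq I$, and suppose that $k_i:=b_i^TQb_i\le1$ for all $i$. Write $f=f_{j,t}$ and $F=F_{j,t}$. Then $\mathbb E_wf(N)=F(w)$ and*
$$
\Lambda_w(fQ)\ge\sum_ik_iw_i\,\partial_iF+\Big(r-\sum_i(1-k_i)\tau_i-C|t|\Big)F . \tag{8.3}
$$

*Proof.* Direct substitution shows that $f(x)p_w(x)=F(w)\,\mathbb P(Y=x)$, where the $Y_i-j_i$ are independent Poisson variables with means $(1-t_i)w_i$. This proves the first claim.

The mean of $L(Y-w)$ is $\bar Z=L(j)-L(tw)$, where $tw$ is the entrywise product. By independence,
$$
\frac{\Lambda_w(fQ)}{F(w)}=\operatorname{tr}(Q\bar Z)+\sum_i(1-t_i)k_i\tau_i+\operatorname{tr}(Q\bar ZG\bar Z).
$$
The first term equals $\sum_ik_i(j_i-t_iw_i)=\sum_ik_iw_i\,\partial_iF/F$. By (8.2), the second is at least
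$$
r-\gamma\operatorname{tr}(PG)-\sum_i(1-k_i)\tau_i-|t| .
$$
For the third, we use $Q\succeq\frac14I$ and discard a nonnegative term:
$$
\operatorname{tr}(Q\bar ZG\bar Z)\ge\tfrac14\operatorname{tr}\big(L(j)^2G\big)-\tfrac12\sum_it_iw_i\,b_i^TL(j)Gb_i .
$$
The matrix $L(j)$ has the same range as $P$, and its nonzero eigenvalues are at least $j_0\lambda$. So $L(j)^2\succeq4\gamma P$. By (3.1), the vectors $w_iGb_i$ are bounded. The third term is thus at least $\gamma\operatorname{tr}(PG)-C|t|$. Adding the three terms proves (8.3). ∎

### 8.2. Using the Cycles

When $r\ge5$, it will be enough to take $Q=\frac12I$, for which all $k_i=1$. When $r=4$, we need to gain a logarithm from each of two cycles. We treat both cases together.

Set $\ell=0$ if $r\ge5$, and $\ell=2$ if $r=4$ and $m\ge6$. Fix a spanning forest, which has $r$ edges, and choose $\ell$ edges outside it. Call these edges *light* and all others *heavy*. When $\ell=0$, products and integrals indexed by light edges are omitted.

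For a light edge $i$ we have
$$
\tau_i\le\sum_{h\text{ heavy}}\frac{w_i}{w_i+w_h}. \tag{8.4}
$$
To see this, let $\Gamma$ be the path in the forest joining the ends of $i$, and put $\varrho=\sum_{h\in\Gamma}1/w_h$. Since $b_i=\sum_{h\in\Gamma}\pm b_h$, Cauchy–Schwarz gives $A\succeq(w_i+1/\varrho)b_ib_i^T$. Hence $\tau_i\le w_i\varrho/(1+w_i\varrho)$, and (8.4) follows because $z/(1+z)$ is subadditive on $[0,\infty)$.

Give each light edge a parameter $a_i\in[0,1/4]$, and put $a_i=0$ on heavy edges. Let $Q_a$ have diagonal entries $1/2$, the entry $a_i/2$ at the two positions corresponding to edge $i$, and zeros elsewhere. Because the graph is simple,
$$
k_i=b_i^TQ_ab_i=1-a_i,\qquad\tfrac14I\preceq Q_a\preceq\tfrac34I .
$$
With $\phi(v)=v^{j_0}e^{-v}$ and a scale parameter $\sigma>0$, define
$$
F_{\sigma,a}(w)=\prod_{i=1}^m\phi(e^{-k_i\sigma}w_i)\prod_{\substack{i\text{ light}\\h\text{ heavy}}}q_{ih},\qquad
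q_{ih}=w_h\int_0^{e^{-\sigma/2}}e^{-u(w_i+w_h)}\,du . \tag{8.5}
$$
The factors $q_{ih}$ lie in $[0,1]$. Their role is to offset the term $\sum_i(1-k_i)\tau_i$ in (8.3).

Multiplying out the integrals writes $F_{\sigma,a}$ as a positive mixture of the functions $F_{j,t}$. In this mixture, $j_i=j_0$ on light edges, $j_i=j_0+\ell$ on heavy edges, and $|t|\le Ce^{-\sigma/2}$. In particular, $t\in[0,1/2]^m$ for large $\sigma$. For such $\sigma$, let $f_{\sigma,a}$ be the same mixture of the $f_{j,t}$. Then
$$
\mathbb E_wf_{\sigma,a}(N)=F_{\sigma,a}(w),\qquad
0\le f_{\sigma,a}(x)\le C\prod_i\phi(e^{-k_i\sigma}x_i). \tag{8.6}
$$

Consider the differential operator $\mathcal D=\partial_\sigma+\sum_ik_iw_i\partial_i$. It annihilates each $e^{-k_i\sigma}w_i$. Also,
$$
q_{ih}=\frac{w_h}{w_i+w_h}\,(1-e^{-\xi}),\qquad\xi=e^{-\sigma/2}(w_i+w_h),
$$
and $\mathcal D\xi\ge0$ because $k_i,k_h\ge1/2$. Therefore
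$$
\mathcal D\log q_{ih}\ge1-\frac{k_iw_i+w_h}{w_i+w_h}=\frac{a_iw_i}{w_i+w_h}.
$$
Together with (8.4), this gives $\mathcal DF_{\sigma,a}\ge F_{\sigma,a}\sum_ia_i\tau_i$. Integrating (8.3) over the mixture, we conclude that
$$
\Lambda_w(f_{\sigma,a}Q_a)\ge-\partial_\sigma F_{\sigma,a}(w)+(r-C_0e^{-\sigma/2})F_{\sigma,a}(w), \tag{8.7}
$$
with $C_0$ independent of $w$, $\sigma$ and $a$.

### 8.3. The Dominating Shift

*Proof of Theorem 7.1(b).* Put $\omega(\sigma)=\sigma^{\ell/2}e^{-4\sigma}$. Then
$$
\omega'+(r-C_0e^{-\sigma/2})\omega=
\begin{cases}
e^{-4\sigma}(r-4-C_0e^{-\sigma/2}),& r\ge5,\\
e^{-4\sigma}(1-C_0\sigma e^{-\sigma/2}),& r=4.
\end{cases}
$$
Choose $\sigma_0>0$ so large that, for all $\sigma\ge\sigma_0$, this is at least $\frac12e^{-4\sigma}$ and $f_{\sigma,a}$ is defined. With double integrals taken over $\sigma\ge\sigma_0$ and $a\in[0,1/4]^\ell$, set
$$
K(x)=\iint\omega(\sigma)f_{\sigma,a}(x)\,Q_a\,d\sigma\,da,\qquad
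g(x)=\iint e^{-4\sigma}f_{\sigma,a}(x)\,d\sigma\,da .
$$
Clearly $K(x)\succeq0$. By (8.6), the $f_{\sigma,a}$ are uniformly bounded, so $K$ and $g$ are bounded and Fubini's theorem applies.

For the first term of (8.1), multiply (8.7) by $\omega$ and integrate by parts in $\sigma$. The boundary term at $\sigma_0$ is nonnegative, and the one at infinity vanishes. Thus
$$
\Lambda_w(K)\ge\frac12\iint e^{-4\sigma}F_{\sigma,a}(w)\,d\sigma\,da=\frac12\,\mathbb E_wg(N)>0 . \tag{8.8}
$$

For the second term, Cauchy–Schwarz gives
$$
\|K(x)\|_F^2\le C\,g(x)\iint\sigma^\ell e^{-4\sigma}f_{\sigma,a}(x)\,d\sigma\,da . \tag{8.9}
$$
Put $\psi(v)=v^{j_0}e^{-v/2}$. Since $k_i\le1$, (8.6) implies
$$
f_{\sigma,a}(x)\le C\exp\big(-\tfrac12e^{-\sigma}|x|\big)\prod_i\psi(e^{-k_i\sigma}x_i).
$$
The factors from heavy edges are bounded. Each light edge absorbs one power of $\sigma$, because
$$
\sigma\int_0^{1/4}\psi\big(e^{-(1-a_i)\sigma}x_i\big)\,da_i\le\int_0^\infty\psi(v)\,\frac{dv}v<\infty .
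$$
With $z=e^{-\sigma}$, the double integral in (8.9) is therefore at most
$$
C\int_0^1z^3e^{-z|x|/2}\,dz\le C(1+|x|)^{-4}.
$$
So $(1+|x|)^4\|K(x)\|_F^2\le Cg(x)$. Inserting this and (8.8) into (8.1), we obtain
$$
\mathcal E_w(G)-\mathcal E_w(T)\ge(\varepsilon-C\varepsilon^2)\,\mathbb E_wg(N).
$$
For $0<\varepsilon<1/C$, the right side is positive for every $w\in(0,\infty)^m$. ∎

## 9. Conclusion

We have determined when the naive inverse of $\gamma I+L$ can be improved uniformly over the edge weights of a simple graph, for two models of count noise. The table gives the graphs on which it cannot.

| Counts | Energy norm | Frobenius or any fixed norm |
|---|---|---|
| Negative binomial | Every graph | Every graph |
| Poisson | Every graph | Exactly when $r\le3$, or $r=4$ and $m\le5$ |

Unbiasedness and positive definiteness therefore suffice for the oracle bounds of [8], but not for a theorem of James–Stein type. Even where a uniform improvement exists, the sign of the oracle shift need not predict its direction.

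The results have two limitations. The admissibility proofs use weights that are arbitrarily small and arbitrarily large, so they do not apply when the weights are known to lie in a restricted range. The estimator of Section 8 serves to locate the threshold, and we do not claim that its gain is large. It remains open how much can be gained under known bounds on the weights, and where the Poisson threshold lies for vectors that do not come from a graph.

## Appendix A. Proofs of Auxiliary Lemmas

*Proof of Lemma 3.1.* Changing one $w_i$ changes each square submatrix of $A(w)$ by a multiple of a fixed matrix of rank at most one. Every minor is therefore affine in $w_i$, and so are $D$ and $DG=\operatorname{adj}A$. By the Cauchy–Binet formula, $c_S$ is $\gamma^{n-|S|}$ times the Gram determinant of $(b_i)_{i\in S}$. This is nonnegative, and it vanishes when $|S|>r$.

For (3.1) we use a theorem of Stewart [16] and Todd [18]. If $\Phi$ is a fixed matrix of full column rank, then $(\Phi^TW\Phi)^{-1}\Phi^TW$ is bounded uniformly over all positive diagonal matrices $W$.

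Let the rows of $\Phi$ be the $b_i^T$ followed by the rows of $I$, and let $W=\operatorname{diag}(w_1,\dots,w_m,\gamma,\dots,\gamma)$. The $i$-th column of the bounded matrix is $w_iG(w)b_i$. Together with $\|G(w)\|_2\le1/\gamma$ and continuity, this proves the first bound in (3.1).

Finally, $\partial_iG=-(Gb_i)(Gb_i)^T$ has Frobenius norm at most $C(1+w_i)^{-2}$. Integrating one coordinate at a time gives the second bound. ∎

*Proof of Lemma 5.1.* Let $T$ dominate $G$. Extend the model to $w\in[0,\infty)^m$, with $N_i=0$ when $w_i=0$.

By Scheffé's lemma, $p_w$ is continuous in total variation. The naive loss is continuous in $w$, and for $w$ in a compact set it is bounded uniformly in $x$. So $\mathcal E_w(G)$ is continuous. By Fatou's lemma, $\mathcal E_w(T)$ is lower semicontinuous. Hence $\mathcal E_w(T)\le\mathcal E_w(G)$ on all of $[0,\infty)^m$.

Choose $x$ with $T(x)\ne G(x)$ whose support $S$ is minimal. Since $\mathcal E_0(G)=0$, we have $T(0)=G(0)$, so $S$ is nonempty. Restrict weights and observations to vectors supported in $S$. By minimality, the restriction of $T-G$ vanishes whenever a coordinate in $S$ is zero. It is therefore a nonzero candidate for the subfamily $(b_i)_{i\in S}$. ∎
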